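# The search capacity of the Willshaw memory is ln 2 for retrieval by dendritic sums in $n^{1-\delta}$ steps

Claude

*Autonomous unpublished manuscript*

## Abstract

The capacity $\ln 2=0.69$ bit/synapse of the Willshaw memory was derived for one particular retrieval rule. This paper shows that it is the exact limit for a general class of retrieval procedures. We consider the hetero-associative model with $n$ units per layer, independent random pattern components, mean activities $n^{o(1)}$ and fixed matrix density. A procedure may evaluate adaptively chosen weighted sums of synapses, with unlimited computation in between.

If these sums return at most $n^{2-\delta}$ bits, for a fixed $\delta>0$, the procedure cannot distinguish a stored pattern pair from a spurious one. Its search capacity is then asymptotically at most $\ln 2$, whatever the initial pattern. This covers $n^{1-\delta}$ network steps of logarithmic precision, while $n$ steps suffice to read the whole matrix. For initial patterns without false alarms and any miss rate below one, two standard steps approach the bound with suitable activities.

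We also show that removing the $N$ false alarms left by the first step requires $N/n^{o(1)}$ steps. For equal logarithmic activities and initial patterns missing half of their active units, the optimal search capacity with $n^{\theta+o(1)}$ steps, $0\le\theta<1$, is exactly $\ln 2\cdot\min\{1,\,3/(4(1-\theta))\}$. No complexity assumption is used.

*Keywords:* Bidirectional associative memory; Willshaw model; Iterative retrieval; Search capacity; Spurious states; Linear queries

## Nomenclature

| Symbol | Meaning |
|---|---|
| $a,b$ | mean activities of the x- and y-memories |
| $C$, $C^-$ | memory matrix with and without the target memory |
| $\ell$ | $\lceil 20(a+b+\ln n)\rceil$, a bound on the activities |
| $M$ | number of memories besides the target |
| $n$ | number of units in each layer |
| $p,q$ | $a/n$ and $b/n$ |
| $p_1$ | limiting density of the matrix, $1-e^{-\lambda}$ |
| $R$ | cost of a retrieval procedure in bits |
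| $S$, $\bar S$ | componentwise and joint search capacity |
| $\lambda$ | memory load, the limit of $Mpq$ |
| $\tau$ | read-out tree |

## 1. Introduction

The binary Hebbian matrix of Steinbuch (1961) stores $\ln 2$ bit/synapse when it is read by one threshold step (Willshaw et al., 1969; Palm, 1980). Many refinements of retrieval have been studied since, among them iterative, Bayesian and bidirectional rules (Schwenker et al., 1996; Sommer and Dayan, 1998; Sommer and Palm, 1999). Knoblauch et al. (2010) give a review, and Gripon et al. (2016) prove capacity results for specific dynamics. An analysis of one rule, however, does not say what the next rule might achieve.

Sommer and Palm (1999) addressed this general question. They introduced the search capacity, which counts both the associated pattern and the completion of the initial pattern, and argued that it cannot exceed $\ln 2$. For initial patterns missing half of their active units they obtained $\frac34\ln 2$, leaving a gap to that bound. They also conjectured that the problem of optimal retrieval (POOR) is computationally hard.

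Their upper bound rests on a recognition process that accepts every fixed point of the matrix (Palm and Sommer, 1992). But fixed points are not all alike. A stored pair has synapses that no other memory accounts for, and a spurious pair has none. In group testing, exploiting this kind of difference raises the achievable rate from $\ln 2$ to $1$ (Aldridge et al., 2019). A general bound must therefore show that retrieval cannot exploit it.

This paper proves such a bound for all procedures that access the matrix through weighted sums. For the random model of Section 2 we obtain the following.

1. With $n^{2-\delta}$ bits of read-out, a stored pair cannot be distinguished from a spurious pair, even if the pair is given to the procedure (Theorem 4.4).
2. Such procedures have asymptotic search capacity at most $\ln 2$ for every kind of initial pattern (Theorem 4.5). Without false alarms in the initial pattern, this value is optimal at every miss rate below one (Theorem 5.2).
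3. Iteration does not appreciably reduce the false alarms of the first step until the number of steps approaches their number (Theorem 4.6).
4. For equal logarithmic activities and miss rate $1/2$, the values $\frac34\ln2$ and $\ln 2$ are the two ends of an exact trade-off between time and capacity (Theorem 5.3).

The closest lower bounds known to us are those of Rashtchian et al. (2021) for linear and matrix–vector queries to a random matrix with a planted biclique. Chen and Grossman (2019) and Garg et al. (2026) treat related broadcast and streaming models. In these works the background consists of independent noise. The Willshaw matrix has no such noise, since each of its ones lies in a stored rectangle, and this is the main difficulty here. We use the direct-sum and cut-and-paste ideas of Bar-Yossef et al. (2004). The removal argument in Proposition 4.3 adapts the device of planting a second copy, which appears in Göös and Watson (2016).

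Section 2 describes the memory and Section 3 the retrieval procedures. Section 4 contains the impossibility results, Section 5 the attainable capacities, and Section 6 the conclusions.

## 2. The associative memory model

### 2.1. The Willshaw matrix

We identify a pattern with its set of active units, and a binary matrix with its set of ones. As in Section 4.1 of Sommer and Palm (1999), the memories $(x^\nu,y^\nu)$, $\nu=0,\dots,M$, have independent components. These are active with probability $p=a/n$ in the x-layer and $q=b/n$ in the y-layer. Throughout,
$$1\le a,b\le n^{o(1)},\qquad M=\lfloor\lambda/(pq)\rfloor,\qquad p_1=1-e^{-\lambda},$$
with $\lambda>0$ fixed. The *target* is $(x,y)=(x^0,y^0)$, and
$$C^-=\bigcup_{\nu=1}^M x^\nu\times y^\nu,\qquad C=C^-\cup(x\times y).$$

Put $\ell=\lceil20(a+b+\ln n)\rceil$. A given pattern has more than $\ell$ active units with probability at most $n^{-10}$. We write $f\lesssim g$ if $f\le\ell^c g$ for all large $n$, where $c$ is an absolute constant that may change from line to line. An event is *rare* if its probability is $\lesssim n^{-1/2}$. Total variation distance is denoted by TV.

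### 2.2. Search capacity

The initial pattern, or *cue*, is any discrete random variable generated from the target and from noise independent of the other memories. For a procedure with output $(\hat x,\hat y)$ define
$$\bar S=\frac M{n^2}\,I(x,y;\hat x,\hat y\mid\text{cue})\quad\text{bit/synapse}.$$

Suppose the cue arises from $x$ by independent componentwise errors. The search capacity of Sommer and Palm is then
$$S=\frac Mn\,(t_y+t_x-t_0).$$
Here $t_y,t_x,t_0$ are the transinformations per component of $\hat y$, $\hat x$ and the cue, computed from their average error probabilities. The target has independent components, and transinformation is convex in the channel. Hence $n(t_x+t_y)\le I(x,y;\hat x,\hat y)$. Since $nt_0=I(x,y;\text{cue})$, we have $S\le\bar S$.

### 2.3. Spurious pairs

Fix sets $x,y$ with at most $\ell$ units each. For the memories $\nu\ge1$, and for $i\in x$, put
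$$\mathcal U_i=\{\nu:x^\nu\cap x=\{i\}\},\qquad \mathcal U_0=\{\nu:x^\nu\cap x=\emptyset\},\qquad \mathcal V_j=\{\nu:j\in y^\nu\}.$$
Call the x-patterns *regular* if $|\mathcal U_0|\ge3M/4$ and $(1-n^{-1/3})Mp\le|\mathcal U_i|\le2Mp$ for all $i\in x$. By Chernoff bounds, irregularity is rare. For regular x-patterns,
$$\pi_i:=1-(1-q)^{|\mathcal U_i|}\ge p_1\,(1-O(n^{-1/3})).\tag{1}$$

The *spurious ensemble* $P_{x,y}$ is the following law of $M$ memories. Draw the x-patterns as usual. If they are regular, draw the y-patterns conditioned on
$$\mathcal V_j\cap\mathcal U_i\ne\emptyset\quad\text{for all }(i,j)\in x\times y.$$
Otherwise draw them without conditioning. Thus, outside a rare event, the rectangle $x\times y$ is filled by cross talk alone. If $P$ is the unconditioned law, Eq. (1) gives
$$\frac{dP_{x,y}}{dP}\le(1+o(1))\,p_1^{-|x||y|}\tag{2}$$
uniformly in $x$ and $y$.

## 3. Retrieval strategies

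### 3.1. Retrieval by dendritic sums

A *read-out tree* $\tau$ is a finite decision tree. Each inner node evaluates a linear form $\sum_{ij}w_{ij}C_{ij}$ with real coefficients and branches on its value. We write $\tau(C)$ for the leaf reached. The tree has *cost* $R$ if it has at most $2^R$ leaves. We always take $R\ge n$.

A *procedure of cost $R$* chooses such a tree from the cue and from independent random numbers. Its output is any function of these and of the leaf. In proving the bounds below we may condition on the random numbers, so we treat deterministic procedures.

A *network step* evaluates $n$ forms with integer coefficients bounded by a fixed power of $n$. Thus $T$ steps cost $O(Tn\log n)$.

### 3.2. Examples

Standard bidirectional retrieval uses one step per update. Crosswise bidirectional retrieval uses two, by Eq. (9) of Sommer and Palm (1999). Threshold control, winner-take-all rules, annealing and backtracking need no further access to the matrix.

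Any function of one binary synapse is affine in that synapse. Hence the class also contains iterations in which each synapse transmits an arbitrary finite-precision function of its weight and of all previous dendritic sums.

## 4. Model analysis

### 4.1. A parallelogram inequality

Let $Z_1,Z_2$ be independent random matrices with finitely many values. For fixed matrices $A,A'$, take the TV distance between $\tau(A+Z_1+Z_2)$ and $\tau(A'+Z_1+Z_2)$ conditionally on $Z_2$. Let $d_1(A,A')$ be its mean over $Z_2$. Define $d_2$ in the same way, conditioning on $Z_1$.

**Proposition 4.1.** (Combining two perturbations.) *Provided all matrices to which $\tau$ is applied are binary,*
$$d_1(A+u,A+u+v)\le d_1(A,A+v)+d_2(A,A+u).$$

**Proof.** A matrix $X$ reaches the leaf $\omega$ exactly if $\Lambda_\omega X=c_\omega$. Here $\Lambda_\omega$ lists the forms on the path to $\omega$, and $c_\omega$ lists their values. Put $f_\omega(w)=\Pr[\Lambda_\omega Z_1=w]$. Given $Z_2$, the probability that $A+Z_1+Z_2$ reaches $\omega$ is $f_\omega(c_\omega-\Lambda_\omega(A+Z_2))$. Therefore
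$$d_1(A,A+v)=E\,\Phi\big(\tau(A+Z_1+Z_2),Z_1\big),\qquad \Phi(\omega,z)=\Big(1-\frac{f_\omega(\Lambda_\omega z-\Lambda_\omega v)}{f_\omega(\Lambda_\omega z)}\Big)_+ .$$
The function $\Phi$ takes values in $[0,1]$ and does not depend on $A$. Replacing $A$ by $A+u$ changes the law of its arguments by $d_2(A,A+u)$ in TV. ∎

### 4.2. Sensitivity to single synapses

Fix a tree of cost $R$ and sets $I,J$ of rows and columns. Let $W$ be the Willshaw matrix of $M'$ random memories with components restricted to $I$ and $J$, where $M/2\le M'\le M$. The symbol $\oplus$ denotes symmetric difference.

**Proposition 4.2.** (Few synapses matter.) *For $n^{-1/4}\le\varepsilon\le1/2$ there is a pseudometric $\Delta\le1$ on binary matrices with the following properties.*

*(a) $\mathrm{TV}\big(\tau(B\cup W),\tau(B'\cup W)\big)\le\Delta(B,B')$.*

*(b) For disjoint sets of entries $U,V$,*
$$\Delta(B\oplus U,B\oplus U\oplus V)\le\Delta(B,B\oplus U)+\Delta(B,B\oplus V)+2\lambda\varepsilon(|U|+|V|).$$

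*(c) For every $B$ there are numbers $\delta_B(e)\ge0$, $e\in I\times J$, with*
$$\Delta(B,B\cup\{e\})\lesssim\delta_B(e)+\varepsilon,\qquad\sum_e\delta_B(e)^2\lesssim R/\varepsilon^2.$$

**Proof.** Generate the y-components of $W$ as $y^\nu_j=\max(\psi_{j\nu},\phi_{j\nu}\xi_{j\nu})$ from independent bits. The bit $\xi_{j\nu}$ is fair, $\phi_{j\nu}$ has mean $2\varepsilon q$, and the mean of $\psi_{j\nu}$ is chosen so that $y_j^\nu$ has mean $q$.

To the index $(j,\nu)$ belongs the *segment* $x^\nu\times\{j\}$. Call it *free* if $\phi_{j\nu}=1$. Let $\mathcal T$ be the union of the free segments. For every entry $e$,
$$\Pr[e\in\mathcal T]\le Mp\cdot2\varepsilon q\le2\lambda\varepsilon.\tag{3}$$
A *cluster* is a connected component of the intersection graph of the free segments. Give each cluster an independent fair colour, 1 or 2. The *frame* $\mathcal F$ consists of the x-patterns, the bits $\psi$ and $\phi$, and the colours.

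Let $W_0$ be the union of the segments with $\psi=1$. Let $Z_k$ be the union of the free segments of colour $k$ with $\xi=1$. Then $W=W_0\cup Z_1\cup Z_2$. Given the frame, $W_0$ is fixed, and $Z_1,Z_2$ are independent with disjoint supports.

For a fixed frame, let $d_1(B,B')$ be the mean over $Z_2$ of the conditional TV distance between $\tau(B\cup W)$ and $\tau(B'\cup W)$. Define $d_2$ symmetrically, and put
$$\Delta=E\,d_1=E\,d_2 .$$
This is a pseudometric, and (a) follows from the convexity of TV.

Suppose $U,V,\mathcal T$ are pairwise disjoint. Apply Proposition 4.1 to $A=B\cup W_0$ and the matrices $Z_k\setminus A$. Flipping $U$ and $V$ in $B$ adds fixed matrices $u$ and $v$ to $A$ and leaves $Z_k\setminus A$ unchanged. Thus
$$d_1(B\oplus U,B\oplus U\oplus V)\le d_1(B,B\oplus V)+d_2(B,B\oplus U).\tag{4}$$
Averaging over the frame and using Eq. (3) proves (b).

For (c), fix $B$ and $e=(i,j)\in I\times J$. Call a pair $\{\mu,\nu\}$ *admissible for $e$* if $x^\mu\cap x^\nu=\{i\}$ and the segments $Y=x^\mu\times\{j\}$ and $Y'=x^\nu\times\{j\}$ avoid $\mathcal T$. Let $D_k$ be the $d_k$-diameter of the four matrices
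$$B,\quad B\cup Y,\quad B\cup Y',\quad B\cup Y\cup Y'.\tag{5}$$

If $e\notin B$, apply Eq. (4) at $B\cup Y\cup Y'$, with $U=Y'\setminus(B\cup\{e\})$ and $V=Y\setminus(B\cup\{e\})$. Removing either set alone gives a matrix in the list (5). Removing both gives $B\cup\{e\}$. The triangle inequality now yields
$$d_1(B,B\cup\{e\})\le2D_1+D_2.\tag{6}$$
This is trivially true for $e\in B$ as well.

Next we bound the diameters on average. For a cluster $K$ of colour 1, let $I_K(\mathcal F)$ be the mutual information in nats between its bits $\xi$ and $\tau(B\cup W)$, given $Z_2$. Different clusters have independent bits, so
$$\sum_K I_K(\mathcal F)\le R.\tag{7}$$

Given an admissible pair, form a new frame $\mathcal F^+$ by making its two segments free. They form a new cluster $K$, to which we give colour 1. The four equally likely states of $K$ in $\mathcal F^+$ produce the four matrices (5), each united with $W$ as distributed in $\mathcal F$. Pinsker's and Jensen's inequalities give $D_1^2\le4I_K(\mathcal F^+)$.

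The map $(\mathcal F,e,\{\mu,\nu\})\mapsto(\mathcal F^+,K)$ is injective, and
$$\frac{\Pr[\mathcal F^+]}{\Pr[\mathcal F]}=\frac12\Big(\frac{2\varepsilon q}{1-2\varepsilon q}\Big)^2\ge2\varepsilon^2q^2.$$
By Eq. (7), and by symmetry between the colours,
$$E\sum_e\sum_{\text{admissible}}D_k^2\le\frac{2R}{\varepsilon^2q^2},\qquad k=1,2.\tag{8}$$

Finally we count admissible pairs. Outside a rare event, at least $Mp/3$ memories contain $i$, and they form at least $(Mp)^2/20$ pairs. Given that $\mu$ and $\nu$ contain $i$, the pair is inadmissible with probability at most
$$np^2+4\varepsilon q+(1+2a)\,2\lambda\varepsilon\lesssim\varepsilon.$$
The three terms account for a second common row, for one of the two segments being free, and for meeting another free segment. By Markov's inequality there are at least $(Mp)^2/40$ admissible pairs, except with probability $\lesssim\varepsilon$. Put
$$\delta_B(e)^2=\frac{40}{(Mp)^2}\,E\sum_{\text{admissible}}(2D_1+D_2)^2.$$
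Eq. (6) gives the first assertion of (c). Eq. (8) and $Mpq\to\lambda$ give the second. ∎

By (b), the triangle inequality and induction, pairwise disjoint sets $V_1,\dots,V_k$ with union $V$ satisfy
$$\Delta(B,B\oplus V)\le2\sum_{r=1}^k\Delta(B,B\oplus V_r)+2\lambda\varepsilon k|V|.\tag{9}$$

### 4.3. Inserting and removing synapses

Let $Q\le n^2$, and suppose $\varepsilon=(R/Q)^{1/4}\le1/2$. Call a random set $V\subset I\times J$ *$Q$-spread given* a random matrix $B$ if there is an event $G$ such that

- $\Pr[G^c]\lesssim\varepsilon$;
- $|V|\lesssim1$ on $G$;
- $\Pr[e\in V,\ G\mid B]\lesssim1/Q$ for every entry $e$.

**Proposition 4.3.** (Invisible changes.)

*(i) If $V$ is $Q$-spread given $B$, then $E\,\Delta(B,B\cup V)\lesssim\varepsilon$.*

*(ii) Let $B=B_0\cup V$, and let $V^*$ be $Q$-spread given $B$. Suppose that $(B_0,V,V^*)$ and $(B_0,V^*,V)$ have the same law, and that $\Pr[V\cap V^*\neq\emptyset]\lesssim\varepsilon$. Then $E\,\Delta(B,B_0)\lesssim\varepsilon$.*

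**Proof.** (i) Put $\rho_e=\Pr[e\in V,\ G\mid B]$. Then $\sum_e\rho_e\lesssim1$, and so $\sum_e\rho_e^2\lesssim1/Q$. Apply Eq. (9) to the single entries of $V\setminus B$. Proposition 4.2(c) and the Cauchy–Schwarz inequality give
$$E\,\Delta(B,B\cup V)\lesssim\varepsilon+E\sum_e\rho_e\,\delta_B(e)\lesssim\varepsilon+\frac{\sqrt{R/Q}}{\varepsilon}=2\varepsilon.$$

(ii) Except with probability $\lesssim\varepsilon$, the sets $V$ and $V^*$ are disjoint and have size $\lesssim1$. On this event apply Proposition 4.2(b) at $B^+=B_0\cup V\cup V^*$, removing $V^*\setminus B_0$ and $V\setminus B_0$. This gives
$$\Delta(B,B_0)\lesssim\Delta(B^+,B_0\cup V)+\Delta(B^+,B_0\cup V^*)+\varepsilon.$$
The two distances on the right have the same mean, which is $\lesssim\varepsilon$ by (i). ∎

In the applications, the two matrices being compared, together with any side data, are independent of $W$. By Proposition 4.2(a), $E\Delta$ then bounds the change in the joint law of the leaf and the side data. All bounds of the form $\lesssim\varepsilon$ below are trivial if $\varepsilon>1/2$, so we ignore that case.

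### 4.4. Stored and spurious pairs

**Theorem 4.4.** (Indistinguishability.) *Fix $x,y$ with at most $\ell$ units each. Let $C'$ be the matrix of $M$ memories drawn from $P_{x,y}$. Every tree of cost $R$, which may depend on $x$ and $y$, satisfies*
$$\mathrm{TV}\big(\tau(C^-\cup(x\times y)),\,\tau(C')\big)\lesssim(R/n^2)^{1/4}.$$

**Proof.** We modify a few memories of $C^-$ so that they fill $x\times y$. The rows $x$ and columns $y$ will then agree with those of $C^-\cup(x\times y)$, and the changes elsewhere will be invisible.

Call $(x^\nu\cap x,\,y^\nu\cap y)$ the *border* of memory $\nu$. Call $\bar x^\nu=x^\nu\setminus x$ and $\bar y^\nu=y^\nu\setminus y$ its *outer parts*. Borders and outer parts are independent. A memory is *inner* if both parts of its border are empty. By Chernoff bounds, the following hold outside a rare event, and we then call the borders *good*:

- the x-patterns are regular;
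- $\lesssim n$ memories are not inner;
- $|\mathcal V_j\cap\mathcal U_0|\ge Mq/2$ for all $j\in y$;
- $\lesssim1$ memories meet both $x$ and $y$, or contain two units of $y$.

*Step 1: selection.* Consider each $(i,j)\in x\times y$ with $\mathcal V_j\cap\mathcal U_i=\emptyset$. Draw a subset of $\mathcal U_i$ by including each element with probability $q$, conditioned on the subset being nonempty. Let $k_j$ be the total number of memories $\mu$ drawn for column $j$. Pair them at random with $k_j$ distinct, uniformly chosen memories $\nu\in\mathcal V_j\cap\mathcal U_0$. This gives a list of triples $(j,\mu,\nu)$.

Given good borders, a specified $\mu$ is drawn with probability $\lesssim1/n$, and outside a rare event there are $\lesssim1$ triples. Restricting to the latter event, a specified $\nu$ is chosen with probability $\lesssim1/n$, and a specified pair $(\mu,\nu)$ with probability $\lesssim1/n^2$. It follows that, outside a rare event, all selected memories are distinct and each triple satisfies
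$$y^\mu\cap y=\emptyset,\qquad y^\nu\cap y=\{j\}.$$
If any of these conditions fails, or the borders are not good, discard all triples. The selection uses only the borders and independent random numbers.

*Step 2: switching.* For each triple, move the unit $j$ from $y^\nu$ to $y^\mu$, and exchange $\bar x^\mu$ with $\bar x^\nu$. We claim that the new memories have a law within $\lesssim n^{-1/2}$ of $P_{x,y}$.

Condition on regular x-patterns, and ignore the rare discarding of triples. After the moves, the sets $\mathcal V_j\cap\mathcal U_i$ are independent and have exactly the required conditioned laws. The set $\mathcal V_j\cap\mathcal U_0$ has lost $k_j$ uniformly chosen elements, where $k_j$ is independent of that set. Given its size, it is still uniform. Shifting its binomial size by $k_j$ changes the law by $O(k_j/\sqrt{Mq})$ in TV. The sum of these errors has mean $\lesssim n^{-1/2}$.

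The exchanges permute independent, identically distributed outer parts according to data independent of them. They do not change the law. This proves the claim.

*Step 3: the effect on the matrix.* Condition from now on on good borders. Let $W$ be the matrix of the inner memories, with $I=[n]\setminus x$ and $J=[n]\setminus y$. It is independent of the other memories and of the selection. Taking unions over the triples, put
$$V_1=\bigcup\bar x^\mu\times\bar y^\mu,\qquad V_2=\bigcup\bar x^\nu\times\bar y^\nu,\qquad V_3=\bigcup\big[(\bar x^\nu\times\bar y^\mu)\cup(\bar x^\mu\times\bar y^\nu)\big].$$
Let $B_0$ be the union of $x\times y$, the rectangles of the unselected non-inner memories, and the parts outside $I\times J$ of the selected rectangles. Put
$$B=B_0\cup V_1\cup V_2,\qquad B'=B_0\cup V_3.$$
The matrix with the stored pair is $B\cup W$. Unless the triples were discarded, the switched matrix is $B'\cup W$. Indeed, if $x^\mu\cap x=\{i\}$, the switched memory $\mu$ covers $(i,j)$, $\{i\}\times\bar y^\mu$, $\bar x^\nu\times\{j\}$ and $\bar x^\nu\times\bar y^\mu$. The switched memory $\nu$ covers $\bar x^\mu\times\bar y^\nu$.

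*Step 4: the changes are invisible.* Take $Q=n^2$. Obtain $V_1^*$ from $V_1$ by replacing each $\bar x^\mu$ with an independent copy. Obtain $V_2^*$ from $V_2$ by replacing each $\bar y^\nu$ with an independent copy.

Outside a rare event, all outer parts of non-inner memories and all copies have size at most $\ell$. Also, each unit of $I$ or $J$ is active in $\lesssim1$ non-inner memories. Condition on such outer parts of the non-inner memories. They determine $B$ and are independent of the selection.

A given entry belongs to $V_3$ only if one of $\lesssim1$ specified pairs is selected. This has probability $\lesssim1/n^2$. A given entry belongs to $V_1^*$ only if one of $\lesssim1$ specified memories is selected and its copy contains a specified row. This has probability $\lesssim p/n\lesssim1/n^2$. The same argument applies to $V_2^*$. Thus $V_1^*,V_2^*,V_3$ are $n^2$-spread given $B$.

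The matrix $B_0\cup V_2$ does not involve the selected sets $\bar x^\mu$, so $V_1$ and $V_1^*$ are exchangeable given it. Likewise, $V_2$ and $V_2^*$ are exchangeable given $B_0\cup V_1$. Outside a rare event, the selected outer parts and their copies are pairwise disjoint within each layer. The sets $V_1,V_2,V_3,V_1^*,V_2^*$ are then pairwise disjoint as well. Proposition 4.3 gives
$$E\Delta(B,B_0\cup V_2)+E\Delta(B,B_0\cup V_1)+E\Delta(B,B\cup V_3)\lesssim\varepsilon.$$
Eq. (9), applied to the three sets $V_r\setminus B_0$, yields $E\Delta(B,B')\lesssim\varepsilon$. Together with Step 2 and Proposition 4.2(a), this proves the theorem. ∎

### 4.5. The capacity bound

**Theorem 4.5.** (Search capacity.) *For every cue and every procedure of cost $R$,*
$$\bar S\le\frac{\ln p_1\,\ln(1-p_1)}{\ln2}+o(1)+\ell^c\,(R/n^2)^{1/4},$$
*with an absolute constant $c$. In particular, $\limsup\bar S\le\ln2$ if $R\le n^{2-\delta}$ for a fixed $\delta>0$. If $a,b=O(\ln n)$, it suffices that $R\le n^2/(\ln n)^{c'}$ for a sufficiently large absolute constant $c'$.*

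**Proof.** Let $\omega$ be the leaf reached on $C$. Let $\omega'$ be the leaf reached, with the same cue, on memories drawn from $P_{x,y}$. If an activity of the target exceeds $\ell$, put $P_{x,y}=P$. By data processing and Eq. (2),
$$I(x,y;\omega'\mid\text{cue})\le E\,D_{\mathrm{KL}}(P_{x,y}\,\|\,P)\le ab\log_2(1/p_1)+o(1).$$

By Theorem 4.4, the leaves can be coupled so that the indicator $\chi$ of $\omega\ne\omega'$ has mean $\lesssim\varepsilon=(R/n^2)^{1/4}$. Then
$$I(x,y;\omega\mid\text{cue})\le I(x,y;\omega'\mid\text{cue})+H(\chi)+\Pr[\chi=1]\,H(x,y\mid\chi=1).$$
We have $H(\chi)\lesssim\varepsilon$, because $\varepsilon\ge n^{-1/4}$. A pair with activities at most $\ell$ can be described in $2\ell\log_2(n+1)$ bits, and any pair in $2n$ bits. Hence the last term is at most
$$\Pr[\chi=1]\,\big(1+2\ell\log_2(n+1)\big)+4n^{-9}\lesssim\varepsilon.$$

Multiply by $M/n^2\le\lambda/(ab)$ and use $\lambda=-\ln(1-p_1)$. The leading term is the classical Willshaw expression, whose maximum is $\ln 2$, at $p_1=1/2$. ∎

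### 4.6. The number of retrieval steps

Now condition on the activities of the target, both between $1$ and $\ell$. Let the cue consist of a uniformly random $s$-subset $x_0$ of $x$ and of $g\le n/2$ uniformly random false alarms. Put
$$x'=x\setminus x_0,\qquad N=\max(g,\ np_1^s).$$
For $g=0$, $N$ is the usual estimate of the number of false alarms after one standard step.

**Theorem 4.6.** (Lower bound on iteration.) *With $\varepsilon=(R/(nN))^{1/4}$, every procedure of cost $R$ satisfies*
$$E\frac{|\hat y\cap y|}{|y|}\le\frac{2E|\hat y|}{N}+\ell^c\varepsilon,\qquad E\frac{|\hat x\cap x'|}{|x'|}\le\frac{3E|\hat x|}{n}+\ell^c\varepsilon.\tag{10}$$
*The second inequality applies if $x'\neq\emptyset$. In particular, finding a fixed positive fraction of $y$ on average, with at most $\ell$ output units, requires at least $N/\ell^{O(1)}$ network steps.*

**Proof.** We replace the experiment by one in which the leaf is computed without $x'\times y$, changing the joint law of cue, $x'$, $y$ and leaf by $\lesssim\varepsilon$.

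First let $N=g$, and condition on the cue. The set $x_0$ is uniform inside the cue, $x'$ is uniform outside it, and $y$ is uniform. Thus $x\times y$ is $nN$-spread given $B=\emptyset$. By Proposition 4.3(i) with $W=C^-$, we may replace $\tau(C)$ by $\tau(C^-)$. This leaf is independent of $(x',y)$. Put $\Gamma=[n]$ in this case.

Now let $N=np_1^s$. Condition on $x_0$ and on the false alarms. For fixed $x'$ and $y$, the map $X\mapsto\tau(X\cup(x'\times y))$ is again a read-out tree of cost $R$. Apply Theorem 4.4 to this tree and the pair $(x_0,y)$. We may then replace $C$ by $C'\cup(x'\times y)$, where the memories of $C'$ have law $P_{x_0,y}$.

Define the classes $\mathcal U_i$ with respect to $x_0$, and put
$$\Gamma=\{j:\mathcal V_j\cap\mathcal U_i\ne\emptyset\text{ for all }i\in x_0\}.$$
For regular x-patterns, the density of $P_{x_0,y}$ is $\mathbf 1[y\subset\Gamma]\prod_i\pi_i^{-|y|}$. Given the memories, $y$ is therefore uniform among the subsets of $\Gamma$ of its size.

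Given $y$ and the x-patterns, each column outside $y$ belongs to $\Gamma$ independently with probability $\prod_i\pi_i\ge(1-o(1))p_1^s$. By Chebyshev's inequality, $|\Gamma|\ge N/2$ except with probability $O(1/N)$. This is $O(\varepsilon)$, since $\varepsilon^4\ge1/N$.

Condition also on the sets $x^\nu\cap x_0$, assumed regular. Let $W$ be the matrix of the memories in $\mathcal U_0$, with $I=[n]\setminus x_0$ and $J=[n]$. Let $B$ be the matrix of the remaining memories. The conditioning in $P_{x_0,y}$ does not affect $W$, so $W$ is independent of $(B,x',y)$. The set $x'\times y$ is $nN$-spread given $B$. By Proposition 4.3(i), we may replace $\tau(C'\cup(x'\times y))$ by $\tau(C')$.

In both cases, condition the new experiment on the cue and the memories, which determine the output. Then $x'$ is uniform in a set of at least $n/3$ rows. Except with probability $\lesssim\varepsilon$, the pattern $y$ is uniform in a set $\Gamma$ of at least $N/2$ columns. Hence the bounded quantities
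$$\frac{|\hat y\cap y|}{|y|}-\min\Big(1,\frac{2|\hat y|}N\Big),\qquad\frac{|\hat x\cap x'|}{|x'|}-\min\Big(1,\frac{3|\hat x|}n\Big)$$
have means at most $\ell^c\varepsilon$. Returning to the original experiment changes these means by $\lesssim\varepsilon$, which proves Eq. (10). The last assertion follows from $R=O(Tn\log n)$ for $T$ steps. ∎

## 5. Attainable capacities

In this section $a,b=\Theta(\ln n)$ and $L=\ln n/\ln(1/p_1)$. The cue $x_0$ contains no false alarms and misses each unit of $x$ independently with probability $\zeta$.

### 5.1. Standard bidirectional retrieval

**Proposition 5.1.** (Accidental coverage.) *Let $p_1=1/2$ and fix $\eta>0$. With probability $1-o(1)$, the x-patterns have the following property. For every set $z$ of at most $\ell$ rows with $|z\setminus x|\le(1-\eta)L$, each column of $C^-$ contains $z$ with conditional probability at most $2^{1-|z|}$. The columns are conditionally independent. The same holds with the layers exchanged.*

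**Proof.** With probability $1-o(1)$, three facts hold for the memories $\nu\ge1$. Each row lies in at most $(1+n^{-1/3})Mp$ of them. Each pair of rows lies in $\lesssim1$ of them. None contains three units of $x$.

Then $\lesssim1$ memories meet $z$ more than once, each in at most $w=(1-\eta)L+2$ rows. Sum over the subset of these memories that contains the column. Each remaining row of $z$ must be covered by a memory meeting $z$ only in that row. These events are independent, with probabilities at most some $p_+$ satisfying $1/2\le p_+\le1/2+O(n^{-1/3})$. The total probability is at most
$$p_+^{|z|}\,(1+q\,2^{w})^{\ell^{c}}=(1+o(1))\,2^{-|z|}.\qquad∎$$

Suppose a procedure returns the target exactly with probability $1-o(1)$. Replace any output pattern with more than $\ell$ units by the empty pattern. The miss probabilities then tend to zero, and the output densities are at most $\ell/n$. Hence $nt_y\sim b\log_2n$ and $nt_x\sim a\log_2n$. Since $nt_0\sim(1-\zeta)a\log_2n$,
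$$S\sim\lambda\Big(\frac1a+\frac\zeta b\Big)\log_2n.\tag{11}$$

**Theorem 5.2.** (The bound is sharp.) *Fix $\zeta\in[0,1)$ and $0<\delta<1$. Over all loads, activities and procedures of cost at most $n^{2-\delta}$, the supremum of $\limsup S$ is $\ln2$. Two network steps suffice to approach it.*

**Proof.** The upper bound is Theorem 4.5. For the converse, which is the classical calculation, take $p_1=1/2$, $a=(1+\eta)L/(1-\zeta)$ and $b=(1+\eta)L$. With probability $1-o(1)$, both $|x_0|$ and $|y|$ exceed $(1+\eta/2)L$. By Proposition 5.1, a forward step with threshold $|x_0|$ returns $y$, and a backward step with threshold $|y|$ returns $x$, with probability $1-o(1)$. Eq. (11) gives $S\to\ln2/(1+\eta)$. ∎

### 5.2. Retrieval time versus capacity

**Theorem 5.3.** (Exact trade-off.) *Let $\zeta=1/2$ and $a=b\sim\kappa L$. Fix $0\le\theta<1$. Over all fixed $\lambda,\kappa>0$ and all procedures with at most $n^{\theta+o(1)}$ network steps,*
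$$\sup\ \limsup_{n\to\infty}S=\ln2\cdot\min\Big\{1,\ \frac3{4(1-\theta)}\Big\}.$$

**Proof.** *Upper bound.* Put $S_W=\lambda\log_2(1/p_1)\le\ln2$. Theorem 4.5 gives $S\le S_W+o(1)$. Even perfect retrieval gives only $S\sim3S_W/(2\kappa)$, by Eq. (11). This settles the case $\kappa\ge2(1-\theta)$.

If $\kappa<2(1-\theta)$, fix $\sigma$ with $\kappa/2<\sigma<1-\theta$. With probability $1-o(1)$ we have $|x_0|\le\sigma L$, and so $N\ge n^{1-\sigma}$. For each layer, let $h$ be one minus the miss probability and let $f$ be the mean output density. Complementing an output leaves its transinformation unchanged, so assume $f\le1/2$. The activities are concentrated, and averaging Eq. (10) over them gives
$$h_y\le2n^\sigma f_y+o(1),\qquad h_x\le\tfrac12+3f_x+o(1).$$

Write the transinformation as the mean divergence of the two conditional output laws from the overall output law. The divergence for an active unit is at most $h\log_2(h/f)+1$. For an inactive unit it is at most $\log_2(1/(1-p))\le2p$. Thus in either layer
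$$nt\le a\,\big(h\log_2(h/f)+3\big),\qquad h/f\le n.$$

Pass to a subsequence along which all the $h$ and $f$ converge. Either $h_y\to0$, or eventually $h_y/f_y\le4n^\sigma$. Hence $nt_y\le(\sigma+o(1))\,a\log_2n$. Either $f_x\to0$ and $h_x\le1/2+o(1)$, or $h_x/f_x$ is bounded. Hence $n(t_x-t_0)\le o(a\log n)$. It follows that $\limsup S\le S_W\sigma/\kappa$. Letting $\sigma\downarrow\kappa/2$ gives $S_W/2$, which is below the asserted value.

*Lower bound.* Take $p_1=1/2$. Exact retrieval gives $S\to3\ln2/(2\kappa)$. For $\theta=0$, the two steps of Theorem 5.2 work for every $\kappa>2$. For $\theta>0$, it suffices to give an exact procedure whenever
$$\max\{3/2,\ 2(1-\theta)\}<\kappa<2.$$

One step finds the columns containing $x_0$. By Proposition 5.1 there are at most $n^\theta$ of them, with probability $1-o(1)$. Read each of them in one further step, aborting if there are more.

For a small fixed $\eta>0$, put $A_1=\lfloor(1-\eta)a/2\rfloor$ and $A_2=\lfloor(1-\eta)a\rfloor$. Find all rectangles $(x_0\cup z)\times w\subset C$ with $z\cap x_0=\emptyset$, $|z|=A_1$ and $|w|=A_2$. Output the union of their rows and the union of their columns.

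With probability $1-o(1)$, we have $s=|x_0|\sim a/2$, $|x'|\sim a/2$ and $|y|\sim a$. The output then contains the target, and it remains to exclude false units. By Proposition 5.1, the expected number of these rectangles with $r$ rows outside $x$ and $u$ columns outside $y$ is at most $2^{O(L)+\Psi(r,u)}$, where
$$\Psi(r,u)=L(r+u)-u(s+A_1)-(A_2-u)\,r.$$
This function is affine in each variable, and $\Psi(0,0)=0$. At the other three corners of $[0,A_1]\times[0,A_2]$, as $n\to\infty$ and then $\eta\to0$, the ratio $\Psi/L^2$ tends to
$$\tfrac\kappa2(1-\kappa),\qquad\kappa(1-\kappa),\qquad\kappa(\tfrac32-\kappa).$$
All three are negative. For small $\eta$ we therefore have $\Psi\le-c_0L^2\max(r/A_1,u/A_2)$ with $c_0>0$. With probability $1-o(1)$, no rectangle has $\max(r,u)\ge\eta L$.

In a remaining rectangle, a false row would contain all but $4\eta L$ units of $y$. A false column would contain all but $4\eta L$ units of $x$. By Proposition 5.1 and a union bound, either event has probability at most $n^{1-\kappa+o_\eta(1)+o(1)}$, where $o_\eta(1)\to0$ as $\eta\to0$. This tends to zero for small $\eta$. ∎

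## 6. Conclusions

### 6.1. Implications of the analysis

The recognition argument of Sommer and Palm treats stored and spurious pairs as equally credible. Theorem 4.4 justifies this for every procedure that reads $n^{2-\delta}$ bits through weighted sums. Within that class, the Willshaw value $\ln 2$ is a limit of the memory, and no choice of retrieval rule can improve it.

Theorem 4.6 gives an unconditional average-case form of the conjectured hardness of POOR. Whenever its solution is the target, finding it takes about as many steps as there are false alarms to remove. For the cues of Theorem 5.3 with $p_1=1/2$ and $3/2<\kappa<2$, the number of steps needed for exact retrieval is $n^{1-\kappa/2+o(1)}$, and this number suffices. This is consistent with the gains of crosswise retrieval in finite networks, where few false alarms have to be removed. Asymptotically, for equal activities and half cues, any fixed gain over $0.52$ bit/synapse costs a power of $n$ in time.

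### 6.2. Limits of the results

The results concern hetero-association with equal layer sizes and independent pattern components. Auto-association and memories with exactly constant activity would need different switching arguments. We do not bound procedures that read the whole matrix, or neurons that compute arbitrary nonlinear functions of all their synapses. We do not prove worst-case NP-hardness of POOR. For $\theta>0$, the procedure attaining Theorem 5.3 uses exhaustive search after its read-out, so that theorem counts network steps and not conventional running time.
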